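\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}
\title{A short proof of the utility comparisons in robust Stackelberg games
with increasing utilities and box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parsaeefard, van der Schaar and Sharafat compare a Stackelberg game among interfering users with two worst-case robust versions of it. Their main result states that noise in a follower's observation weakly benefits the leader and weakly harms the follower, while uncertainty in the leader's information does the opposite. We prove these inequalities by a dominance argument of a few lines. We use only the original assumptions: actions lie in boxes, each utility strictly increases with the user's own action and decreases with the impact of the others, and the leader's uncertainty does not raise its impact on the followers. The proof shows that the three games have the same equilibrium. An accompanying claim of a strict gain in social utility is false, and we give a counterexample. We also treat a two-user variant with prices, in which the actions can move. For pairs of mutual best responses and one kind of uncertainty at a time, we obtain the same inequalities and a corrected social utility criterion, assuming sign conditions on the second derivatives and a unique nominal pair.
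\end{abstract}

\section{Introduction}
In a Stackelberg game, an informed leader commits to an action and the followers respond to it. Such games have been used to model power control in interference channels \cite{su}. When the measured parameters are unreliable, a player can protect itself by maximizing its worst-case utility over an uncertainty region \cite{aghassi}. For simultaneous play among additively coupled users, this approach is studied through variational inequalities in \cite{racg}.

The work closest to ours is \cite{source}, which compares the nominal Stackelberg equilibrium (NSE) with two robust Stackelberg equilibria (RSE). In case 1, only the follower's observation is uncertain. In case 2, the leader's information is uncertain as well. Write $\omega_0$ and $\omega_1$ for the equilibrium utilities of the leader and the follower. The main result of \cite{source}, contained in its Propositions 2 and 4, is
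\begin{align}
\omega_0^{NSE}&\le\omega_0^{RSE1}, & \omega_1^{RSE1}&\le\omega_1^{NSE},\label{main1}\\
\omega_0^{RSE2}&\le\omega_0^{NSE}, & \omega_1^{NSE}&\le\omega_1^{RSE2}.\label{main2}
\end{align}
These propositions also contain two clauses on the social utility $\omega$. They assert that $\omega^{RSE1}>\omega^{NSE}$ under conditions C1--C2, and that $\omega^{RSE2}\ge\omega^{NSE}$ under conditions C3--C4, all recalled in Section II.

The argument in \cite{source}, which is the only earlier one we know, finds the worst-case observation with a Lagrange multiplier, differentiates first-order conditions, and keeps the linear terms of Taylor expansions. It is therefore local. It also sets the gradient of a utility in the user's own action to zero in its Appendix B, and takes that gradient to be positive in its Appendix C. This leaves three questions: 1) Is there a direct proof, valid for uncertainty regions of any size? 2) Do the clauses on social utility hold? 3) What can be proved in a model where first-order conditions do apply?

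We answer the first question by observing that, under the assumptions of \cite{source}, the largest action is strictly dominant, and that taking a worst case preserves dominance. This proves (\ref{main1}) and (\ref{main2}) with no added hypothesis and for any number of followers. It also shows that the leader's inequalities are equalities. The observation that full power is dominant in unpriced power control is well known (see, e.g., \cite{huang}); what we add is its application to the robust bi-level problems.

As for the second question, the clause for case 2 holds even without C3--C4. The strict inequality for case 1 is false. It is the one part of Propositions 2 and 4 of \cite{source} that we do not prove, and we replace it by an equality.

For the third question, we charge two users a linear price, a standard device in power control \cite{saraydar}, and consider pairs of mutual best responses. Under the sign and uniqueness conditions of Section VI, and for one kind of uncertainty at a time, the comparisons follow from the intermediate value theorem. Here we borrow the monotonicity of maximizers from \cite{topkis} and the comparison of fixed points from \cite{milgrom,villas}, and prove the elementary cases that we need.

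Sections II and III recall the model and its uncertain parameters. Section IV contains the main result, and Section V the counterexample. Section VI treats several leaders and prices, and Section VII concludes. The whole proof of the main result is in Appendices A and B.

\section{System setup}
\subsection{Network model}
Finitely many users share $K$ orthogonal dimensions. Inequalities between vectors are componentwise. User $n$ chooses its action from the box
\[
\mathcal{A}_n=\{\ba_n\in\mathbb{R}_+^K:\ \ba_n^{\min}\le\ba_n\le\ba_n^{\max}\}.
\]
The impact of the other users on it is the vector $\bff_n(\ba_{-n})$ with entries
\[
f_n^k=\sum_{m\ne n}x_{nm}^k a_m^k+y_n^k,\qquad x_{nm}^k\ge0.
\]
The assumptions of \cite{source} on the utility $v_n(\ba_n,\bff_n)$ are:
\begin{itemize}
\item[A1)] $v_n$ is increasing and concave in $\ba_n$. The increase is strict: \cite[Sec.~II-A]{source} specifies that $\partial v_n/\partial a_n^k>0$.
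\item[A2)] $v_n(\ba_n,\bff_n)=\sum_{k}v_n^k(a_n^k,f_n^k)$.
\item[A3)] $v_n$ is decreasing in each $f_n^k$.
\item[A4)] $v_n$ is twice differentiable in $(\ba_n,\bff_n)$.
\end{itemize}
For the games below to make sense, $v_n^k(a,\cdot)$ is understood to be defined on an interval containing all impacts that the uncertainty regions allow.

For two users $0$ and $1$, let $J_n^k=\partial v_n/\partial a_n^k$ and $C_{nm}^k=x_{nm}^k\,\partial v_n/\partial f_n^k$. The conditions of \cite{source}, each required for all $k$, are
\[
\text{C1: } J_0^k>|C_{10}^k|,\qquad
\text{C2: } J_1^k<|C_{01}^k|,\qquad
\text{C3: } J_0^k<|C_{10}^k|,\qquad
\text{C4: } J_1^k>|C_{01}^k|.
\]

\subsection{Game formulation}
User $0$ is the leader and the other users are followers. Given $\ba_0$, the followers play a Nash equilibrium of the game with utilities $v_n$. The leader anticipates this response and chooses $\ba_0$ to maximize $v_0$. The resulting profile is an NSE. The achieved utility of user $n$ at an equilibrium $\ba$ is $\omega_n=v_n(\ba_n,\bff_n(\ba_{-n}))$, and the social utility is $\omega=\sum_n\omega_n$. A superscript indicates the game.

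\section{Uncertain parameters}
\subsection{Noisy observation}
A follower whose observation has error at most $\varepsilon_n\ge0$ solves
\begin{equation}\label{robust}
\max_{\ba_n\in\mathcal{A}_n}\ \min_{\|\be\|_2\le\varepsilon_n} v_n(\ba_n,\bff_n(\ba_{-n})+\be).
\end{equation}
We call the inner minimum its \emph{guaranteed utility}. In case 1, the followers play a Nash equilibrium for these objectives, and the leader maximizes $v_0$ in anticipation of it. The resulting profile is an RSE1.

\subsection{Incomplete information set}
In case 2, the followers still use (\ref{robust}), but the leader knows each matrix $\bX_{n0}=\mathrm{diag}(x_{n0}^1,\dots,x_{n0}^K)$ only up to an error $\delta_{n0}\ge0$. It maximizes the minimum of $v_0$ over all matrices with $\|\widetilde{\bX}_{n0}-\bX_{n0}\|_2\le\delta_{n0}$, the followers' response being computed with $\widetilde{\bX}_{n0}$. The resulting profile is an RSE2.

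For this case, \cite{source} evaluates a follower's utility at an impact that depends on $\delta_{n0}$, which we denote by $\bff_n^\delta$. Its assumption A5 says that this impact decreases from the nominal one as $\delta_{n0}$ grows. We need only the weak form:
\begin{itemize}
\item[A5)] $\bff_n^\delta(\ba_{-n})\le\bff_n(\ba_{-n})$ for each follower $n$.
\end{itemize}
Thus $\omega_n^{RSE2}=v_n(\ba_n,\bff_n^\delta(\ba_{-n}))$ for a follower. Since equality is allowed in A5, our results also cover evaluation at the nominal coefficients.

\section{Robust Stackelberg Equilibrium}
The results of this section hold for one leader, any number of followers, any $K$, and all $\varepsilon_n,\delta_{n0}\ge0$. Both cases rest on one lemma.

\textbf{Lemma 1:} Under A1 and A4, the profile $\ba^{\max}=(\ba_n^{\max})_n$ is the unique NSE, the unique RSE1 and the unique RSE2.
\begin{IEEEproof}
The proof is in Appendix A.
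\end{IEEEproof}

The proof does not depend on the centers of the uncertainty regions. The equilibrium is therefore the same for every realization of the followers' observations and of the leader's information.

\subsection{Analysis of case 1}
\textbf{Proposition 1:} Under A1--A4, $\omega_n^{RSE1}=\omega_n^{NSE}$ for every user $n$. In particular, (\ref{main1}) holds and $\omega^{RSE1}=\omega^{NSE}$. The inequality $\omega_n^{RSE1}\le\omega_n^{NSE}$ for a follower remains true if $\omega_n^{RSE1}$ is replaced by its guaranteed utility.
\begin{IEEEproof}
The proof is in Appendix B.
\end{IEEEproof}

\subsection{Analysis of case 2}
\textbf{Proposition 2:} Under A1--A5, $\omega_0^{RSE2}=\omega_0^{RSE1}=\omega_0^{NSE}$, and $\omega_n^{RSE2}\ge\omega_n^{NSE}$ for every follower $n$. In particular, (\ref{main2}) holds and $\omega^{RSE2}\ge\omega^{NSE}$.
\begin{IEEEproof}
The proof is in Appendix B.
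\end{IEEEproof}

This includes the inequality $\omega_0^{RSE2}\le\omega_0^{RSE1}$ of \cite[Prop.~3]{source}. The monotonicity of the actions in $\varepsilon_n$ and $\delta_{n0}$ asserted in \cite{source} holds in the weak sense, and only in that sense, because the actions are constant.

\textbf{Remark 1:} Equality for the leader is forced by the statement being proved. Case 2 with $\delta_{10}=0$ is case 1. Hence, in any model where (\ref{main1}) and (\ref{main2}) hold for all error bounds, $\omega_0^{NSE}\le\omega_0^{RSE1}\le\omega_0^{NSE}$.

\section{Illustrative Example}
Consider the power control game with $K=1$, $\mathcal{A}_0=\mathcal{A}_1=[1,2]$, and
\begin{equation}\label{example}
v_n=\log\Big(1+\frac{a_n}{f_n}\Big),\qquad f_0=a_1+1,\qquad f_1=a_0+11,\qquad 0\le\varepsilon_1<1.
\end{equation}
It satisfies A1--A4. At every point of $[1,2]^2$,
\begin{align*}
J_0&=\frac{1}{a_0+a_1+1}\ge\frac15, & |C_{10}|&=\frac{a_1}{(a_0+11)(a_0+a_1+11)}\le\frac1{84},\\
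J_1&=\frac{1}{a_0+a_1+11}\le\frac1{13}, & |C_{01}|&=\frac{a_0}{(a_1+1)(a_0+a_1+1)}\ge\frac1{12}.
\end{align*}
So C1 and C2 hold everywhere. Nevertheless, both the NSE and the RSE1 are $(2,2)$, and $\omega^{RSE1}=\omega^{NSE}$. If the follower's guaranteed utility is counted instead, the social utility strictly falls for $\varepsilon_1>0$. The strict gain claimed in part 2 of \cite[Prop.~2]{source} thus fails under either convention.

\section{Extensions}
\subsection{Multiple leaders}
Suppose that several leaders maximize the sum of their utilities, as in \cite[Sec.~VI-B]{source}. By Appendix A, each follower still plays $\ba_n^{\max}$ whatever the leaders do. The leaders therefore solve the same problem in all three games, and their total utility is the same. This proves \cite[Prop.~7]{source} as a weak inequality, which is in fact an equality.

\subsection{Two users with prices}
One may ask whether a short proof is possible only because the equilibrium stays in a corner. The calculations in Appendices B and E of \cite{source} are made for pairs at which each user's action is optimal with the other's action held fixed. They use the following signs:
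\begin{itemize}
\item[A6)] $\partial^2v_n^k/\partial a^2<0$ and $\partial^2v_n^k/\partial a\,\partial f\le0$.
\end{itemize}
To make interior optima compatible with A1, let user $n\in\{0,1\}$ maximize $w_n=v_n-\mathbf{p}_n\cdot\ba_n$ for a fixed price vector $\mathbf{p}_n\ge\mathbf{0}$. Prices add only constants to the first-order conditions, so they leave the derivatives of those conditions unchanged. We regard payments as transfers and continue to measure utilities by $v_n$.

Let $\br_n(\bff)$ be the unique maximizer of $w_n(\cdot,\bff)$ on $\mathcal{A}_n$. A profile $\ba=(\ba_0,\ba_1)$ with $\ba_0=\br_0(\bff_0(\ba_1))$ is called
\begin{itemize}
\item a \emph{nominal pair} if $\ba_1=\br_1(\bff_1(\ba_0))$;
\item a \emph{case 1 pair} if $\ba_1$ solves (\ref{robust}) with $w_1$ in place of $v_1$;
\item a \emph{case 2 pair} if $\ba_1=\br_1(\bff_1^\delta(\ba_0))$.
\end{itemize}
In a case 2 pair we take $\varepsilon_1=0$, as the expansion in \cite[App.~E]{source} does, and evaluate the follower's utility at $\bff_1^\delta$.

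\textbf{Proposition 3:} Assume A1--A6, and suppose that the nominal pair $\ba^*$ is unique.
\begin{enumerate}
\item Every case 1 pair $\ba$ satisfies $\ba_0\ge\ba_0^*$ and $\ba_1\le\ba_1^*$. The leader's utility is at least, and the follower's at most, its value at $\ba^*$. If $\ba\ne\ba^*$ and C1--C2 hold on the segment from $\ba^*$ to $\ba$, the social utility is strictly larger than at $\ba^*$.
\item Every case 2 pair $\ba$ satisfies $\ba_0\le\ba_0^*$ and $\ba_1\ge\ba_1^*$. The leader's utility is at most, and the follower's at least, its value at $\ba^*$. If $\ba\ne\ba^*$ and C3--C4 hold on the segment from $\ba^*$ to $\ba$, the social utility is strictly larger than at $\ba^*$.
\end{enumerate}
\begin{IEEEproof}
The proof is in Appendix C.
\end{IEEEproof}

These comparisons can be strict. Take $p_0=1/3$ and $p_1=1/14$ in (\ref{example}). Then $r_n(f)$ is the projection of $1/p_n-f$ onto $[1,2]$. The leader's best response is always $1$, and the follower's robust response is $\max\{1,3-\varepsilon_1-a_0\}$. The only nominal pair is $(1,2)$, and the only case 1 pair is $(1,2-\varepsilon_1)$. For $\varepsilon_1>0$, the leader gains, the follower loses, and the social utility rises.

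\textbf{Remark 2:} Proposition 3 does not extend to a leader who both pays a price and anticipates the follower's response. In the same example, the derivative of $w_0$ along that response is
\[
\frac{1}{4-\varepsilon_1-a_0}-\frac13>0\quad\text{for }1<a_0<2-\varepsilon_1,
\qquad
\frac{1}{2+a_0}-\frac13<0\quad\text{for }a_0>2-\varepsilon_1.
\]
The bi-level solution is therefore $(2-\varepsilon_1,1)$. The follower's utility there is $\log(1+1/(13-\varepsilon_1))$, which strictly increases with $\varepsilon_1$, as does $w_1$. So (\ref{main1}) can fail for Stackelberg equilibria once the objectives are not increasing in the users' own actions.

\section{Conclusion}
With box constraints and assumptions A1--A5, the comparisons (\ref{main1}) and (\ref{main2}) follow from the fact that a dominant action stays dominant in the worst case. The same fact shows that C1--C2 do not give a strict gain in social utility. Such a gain does occur for mutual best responses in the priced two-user model, under the hypotheses of Proposition 3. Constraints on the total power of a user lie outside both the propositions of \cite{source} and ours.

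\appendices
\section{Proof of Lemma 1}
Fix a follower $n$, the actions of the other users, and the coefficients. In each of the three games, the follower maximizes $\min_{\bff\in F}v_n(\ba_n,\bff)$, where $F$ is a point or a closed ball that does not depend on $\ba_n$. By continuity, $v_n(\ba_n^{\max},\cdot)$ attains its minimum on $F$ at some $\bff^\circ$. For every $\ba_n\in\mathcal{A}_n$ other than $\ba_n^{\max}$, A1 gives
\[
\min_{\bff\in F}v_n(\ba_n,\bff)\ \le\ v_n(\ba_n,\bff^\circ)\ <\ v_n(\ba_n^{\max},\bff^\circ)\ =\ \min_{\bff\in F}v_n(\ba_n^{\max},\bff).
\]
So the followers' unique equilibrium is $\ba_{-0}^{\max}$, whatever $\ba_0$ and $\widetilde{\bX}_{n0}$ are. The matrices $\widetilde{\bX}_{n0}$ do not appear in $\bff_0$. Hence in all three games the leader maximizes $v_0(\ba_0,\bff_0(\ba_{-0}^{\max}))$, and by A1 its unique optimal action is $\ba_0^{\max}$. \hfill$\blacksquare$

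\section{Proof of Propositions 1 and 2}
By Lemma 1, all utilities are evaluated at the profile $\ba^{\max}$. Those evaluated at the nominal impact are therefore equal to their NSE values. This covers the leader in both cases and the followers' achieved utilities in case 1. Taking $\be=\mathbf{0}$ in (\ref{robust}) shows that a follower's guaranteed utility in case 1 is at most $\omega_n^{NSE}$. In case 2, A3 and A5 give, for each follower,
\[
\omega_n^{RSE2}=v_n(\ba_n^{\max},\bff_n^\delta(\ba_{-n}^{\max}))\ \ge\ v_n(\ba_n^{\max},\bff_n(\ba_{-n}^{\max}))=\omega_n^{NSE}.
\]
Summing over the users gives the statements on social utility. \hfill$\blacksquare$

\section{Proof of Proposition 3}
\emph{Best responses.} By A2, the $k$th entry of $\br_n(\bff)$ is a function $r_n^k$ of $f^k$ alone. It is continuous, being the unique maximizer of a jointly continuous function on a fixed compact interval. It is also nonincreasing. Indeed, suppose that $f<f'$ and $s=r_n^k(f)<s'=r_n^k(f')$. With $w_n^k=v_n^k-p_n^ka$, optimality gives $\partial_aw_n^k(s,f)\le0\le\partial_aw_n^k(s',f')$, whereas A6 gives $\partial_aw_n^k(s',f')<\partial_aw_n^k(s,f)$.

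Next, every robust response $\bb$ of the follower to an impact $\bff$ satisfies $\bb\le\br_1(\bff)$. Suppose instead that $b^k>r_1^k(f^k)$, and obtain $\bb'$ by lowering this entry to $r_1^k(f^k)$. By A3, some worst-case error $\be$ for $\bb'$ is nonnegative, since taking absolute values of its entries preserves its norm. Then
\[
r_1^k(f^k+e^k)\le r_1^k(f^k)<b^k,
\]
so strict concavity gives $w_1(\bb,\bff+\be)<w_1(\bb',\bff+\be)$. The right side is the worst-case value of $\bb'$, which contradicts the optimality of $\bb$.

\emph{Actions.} The map $T=\br_0\circ\bff_0\circ\br_1\circ\bff_1$ of $\mathcal{A}_0$ into itself is continuous and acts on each coordinate separately. Its fixed points correspond to nominal pairs, so $\ba_0^*$ is the only one.

A case 1 pair has $\ba_1\le\br_1(\bff_1(\ba_0))$. Applying the nonincreasing map $\br_0\circ\bff_0$ gives $\ba_0\ge T(\ba_0)$. Since $\ba_0^{\min}\le T(\ba_0^{\min})$, the intermediate value theorem in each coordinate yields a fixed point between $\ba_0^{\min}$ and $\ba_0$. Hence
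\[
\ba_0\ge\ba_0^*,\qquad \ba_1\le\br_1(\bff_1(\ba_0))\le\br_1(\bff_1(\ba_0^*))=\ba_1^*.
\]
A case 2 pair has $\ba_1\ge\br_1(\bff_1(\ba_0))$ by A5. The same argument, with the inequalities reversed and $\ba_0^{\max}$ in place of $\ba_0^{\min}$, gives $\ba_0\le\ba_0^*$ and $\ba_1\ge\ba_1^*$.

\emph{Utilities.} In each case, one user has a weakly larger action and a weakly smaller impact than at $\ba^*$, and the other has the reverse; case 2 uses A5 here. The individual comparisons follow from A1 and A3.

Finally, the function $S(\ba)=v_0(\ba_0,\bff_0(\ba_1))+v_1(\ba_1,\bff_1(\ba_0))$ has partial derivatives
\[
\frac{\partial S}{\partial a_0^k}=J_0^k-|C_{10}^k|,\qquad
\frac{\partial S}{\partial a_1^k}=J_1^k-|C_{01}^k|.
\]
Let $\ba\ne\ba^*$. Under C1--C2 in case 1, or C3--C4 in case 2, the signs of $\ba-\ba^*$ found above give $\nabla S\cdot(\ba-\ba^*)>0$ along the segment from $\ba^*$ to $\ba$. Hence $S(\ba)>S(\ba^*)$. The social utility at $\ba$ equals $S(\ba)$ in case 1, and is at least $S(\ba)$ in case 2 by A3 and A5. \hfill$\blacksquare$

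\end{document}
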